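# How Many Particles Make the Particle Free Energy an Evidence Bound?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gaussian Particle Flow fits a variational Gaussian in $D$ dimensions by moving $N$ particles with a linear flow. It decreases an empirical free energy, which has been proposed as a bound on the log-evidence. This bound is valid for Gaussian targets, but other targets can be overfitted by the particles. We determine the size of the error. For all $N>D\ge2$, the worst-case amount by which the optimized particle bound exceeds the log-evidence of a log-concave target is, up to universal constants,
$$\frac{D^2}{N}\log\frac{N^2}{D(N-D)}.$$
The upper bound needs no smoothness or condition number and holds for all iterations at once. In particular, order $D^2\log D$ particles are necessary and sufficient for the optimized bound to be valid within one nat. We also prove that the flow itself, started from a standard Gaussian, needs at least order $D^2$ particles.

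**Keywords:** variational inference; particle flow; log-evidence; log-concave distributions; overfitting

## 1. Introduction

*Variational Inference* **(VI)** returns an approximate posterior together with a lower bound on the log-evidence. The bound is used to compare models, and it is useful because it holds however poor the approximation is. This guarantee can be lost when expectations are replaced by averages over points that are themselves optimized.

*Gaussian Particle Flow* **(GPF)**, introduced by Galy-Fajou, Perrone and Opper [1], works in this way. Its authors prove that an empirical free energy decreases along the flow and that $D+1$ particles recover a Gaussian target exactly. They also suggest using this free energy to bound the log-evidence ([1], Section 3.4). For a non-Gaussian target, how far above the log-evidence can the resulting number be? How many particles are needed before it can be trusted?

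In this paper, we answer both questions for log-concave targets. The answer depends on a particular feature of GPF: its update matrix is not symmetric, so the cloud of particles can rotate. A rotation in whitened coordinates leaves the fitted Gaussian unchanged, but changes the empirical free energy. We bound the gain from all affine motions of the cloud and construct targets for which the bound is attained. We then show that the dynamics does exploit these rotations.

## 2. Related Work

Let $p=e^{-\varphi}/Z$ be a density on $\mathbb R^D$ with evidence $Z$. It is *log-concave* if $\varphi:\mathbb R^D\to(-\infty,\infty]$ is convex and lower semicontinuous. For particles $X=(x_1,\dots,x_N)$, we write $\langle\cdot\rangle$ for the average over $i=1,\dots,N$, and set
$$m=\langle x_i\rangle,\qquad \Sigma=\langle(x_i-m)(x_i-m)^\top\rangle,\qquad H(X)=\tfrac12\log\det(2\pi e\,\Sigma).$$
The *particle bound* is $\hat{\mathcal L}(X)=H(X)-\langle\varphi(x_i)\rangle$. This is the negative of the free energy in Equation (14) of [1], with the entropy constant restored. We study its *overshoot*
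$$\Delta(X)=\hat{\mathcal L}(X)-\log Z=H(X)+\langle\log p(x_i)\rangle. \tag{1}$$
For Gaussian $p$, we have $\Delta(X)=-\mathrm{KL}[\mathcal N(m,\Sigma)\|p]\le0$.

### 2.1. Finite-Particle Theory

Liu et al. [2] analyze GPF as Stein variational gradient descent with a bilinear kernel. Their uniform-in-time finite-particle results concern Gaussian targets. Balasubramanian, Banerjee and Korba [3] extend such estimates to diffeomorphic images of Gaussians, using kernels adapted to the target. These results compare the particles with their mean-field limit and do not bound (1) for general targets.

### 2.2. VI with Fixed Samples

Gianniotis et al. [4] observe that a fixed-sample bound can overfit, and monitor it with a second sample. Giordano et al. [5] and Burroni et al. [6] show that the full-rank objective degenerates with fewer samples than dimensions. To our knowledge, no bound on the overshoot valid for all log-concave targets and all $N>D$ was known.

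### 2.3. Related Approaches

For a uniform target, maximizing (1) means finding the largest affine image of a random polytope inside a convex body. Building on Gluskin [7] and Khrabrov [8], Galicer, Merzbacher and Pinasco [9] bound such volumes for symmetric polytopes with at least $2D$ generators, up to a factor $C^D$. Appendix A adapts this type of net argument to every $N>D$. A factor $C^D$ costs $O(D)$ nats, so a different argument is needed when $N\gg D$.

That argument combines Pisier's regular ellipsoids [10] and spectral sparsification [11] with the ideas of sample compression [12] and held-out likelihood ratios [13]. Our main lower bound uses Frieze's device of strengthening a second-moment estimate by concentration [14].

## 3. Overshoot of the Particle Bound

In the following, $N>D\ge2$, $\gamma$ is the standard Gaussian density, and $c,C$ are positive universal constants that may change from line to line.

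### 3.1. Particle Dynamics

With $g_i=\nabla\varphi(x_i)$, the flow of [1] is
$$\dot x_i=-\langle g_i\rangle+M(x_i-m),\qquad M=I-\langle g_i(x_i-m)^\top\rangle, \tag{2}$$
and it satisfies ([1], Appendix B)
$$\frac{d\Delta}{dt}=|\langle g_i\rangle|^2+\|M\|_F^2. \tag{3}$$
The initial particles are an affine image of i.i.d. standard Gaussian vectors $\Xi=(\xi_1,\dots,\xi_N)$. Every later state is also an affine image of $\Xi$. This remains true with arbitrary learning rates, mini-batches, or the dimension-wise optimizers of [1]. We therefore define
$$\Delta^\star=\sup\{\Delta(X):\ x_i=A\xi_i+b,\ A\text{ invertible},\ b\in\mathbb R^D\}$$
and call this set of configurations the *orbit*. For a smooth log-concave target, the supremum is attained, and by (3) the maximizer is a fixed point of GPF. Finally, let
$$R(N,D)=\frac{D^2}{N}\log\frac{N^2}{D(N-D)}.$$

### 3.2. A Bound for All Log-Concave Targets

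**Theorem 1.** *For every log-concave target and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\Delta^\star\le C\left(R(N,D)+\frac{\log(1/\delta)}{N-D}\right).$$

**Proof.** See Appendices A and B. □

Subtracting the right-hand side from $\hat{\mathcal L}$ gives a lower bound on $\log Z$ that holds at all iterations simultaneously. The correction does not depend on the target.

### 3.3. Optimality and Number of Particles

**Theorem 2.** *For every $N>D\ge2$, there is a smooth log-concave product target for which $\Delta^\star\ge cR(N,D)$ with probability at least $0.9$. This also holds if the orbit is restricted to $\det A>0$.*

**Proof.** See Appendix C. □

The two theorems give the following orders.

| Number of particles | Worst-case overshoot |
|---|---|
| $N=D+1$ | $D\log D$ |
| $N=D+q$, with $1\le q\le D$ | $D\log(2D/q)$ |
| $N\ge2D$ | $(D^2/N)\log(N/D)$ |

**Corollary 1.** *Let $N^\star(D)$ be the least integer above $D$ such that $\mathbb P(\Delta^\star\le1)\ge0.9$ for all $N\ge N^\star(D)$ and all log-concave targets. Then $cD^2\log D\le N^\star(D)\le CD^2\log D$.*

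**Proof.** For $N\ge tD^2\log D$, the bound of Theorem 1 with $\delta=0.1$ tends to zero as $t\to\infty$, uniformly in $D$. For $N=\lfloor tD^2\log D\rfloor$ with $t$ small and fixed, we have $R(N,D)\ge1/(2t)$ for large $D$, and Theorem 2 applies. Bounded $D$ is absorbed in $c$. □

There is also a statistical reading. The quantity $N\Delta^\star$ is the log-likelihood ratio, on Gaussian data, between the best affine image of $p$ and the best Gaussian. For $N\ge2D$, its worst case exceeds the parameter count by a factor of order $\log(N/D)$. As in Hartigan's example for mixtures [15], the excess comes from a parameter that is not identified at the Gaussian, here the rotation.

### 3.4. Overshoot Along the Flow

Theorem 2 concerns the global optimum, which the dynamics need not find. The next result concerns the trajectory.

**Theorem 3.** *There are universal constants $\alpha,c,D_0>0$ with the following property. Let $D\ge D_0$, $N\ge D^{3/2}$, and*
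$$\varphi(x)=\tfrac12|x|^2-\alpha\sqrt{D/N}\,\sum_{j=1}^D\sin x_j .$$
*With probability at least $0.9$, the flow (2) started at $x_i=\xi_i$ satisfies $\lim_{t\to\infty}\Delta(X^t)\ge cD^2/N$.*

**Proof.** See Appendix D. □

## 4. Discussion

We determined the worst-case overshoot of the optimized particle bound for every $N>D$. Although $D+1$ particles suffice for a Gaussian target, an evidence bound valid within one nat for all log-concave targets takes order $D^2\log D$. The targets responsible are close to Gaussian: their Hessians tend uniformly to the identity as $N/D\to\infty$.

Neither hypothesis of Theorem 1 can simply be dropped. If a positive, otherwise continuous density has an integrable pole, moving one particle towards the pole gives $\Delta^\star=\infty$. If $N\le D$, the regularized free energy of [1] has unbounded overshoot on the targets $\mathcal N(0,s^2I)$ as $s\to0$.

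Two limitations remain. First, we have not computed the constants, so Theorem 1 is not yet a numerical certificate. Second, for the trajectory from a fixed Gaussian initialization, we locate the required number of particles only between orders $D^2$ and $D^2\log D$.

## Appendix A. Bound on the Entropy Term

Let $B$ be the Euclidean unit ball, $|K|$ the volume of $K$, and $\mathsf N(K,T)$ the number of translates of $T$ needed to cover $K$. Pisier's theorem ([10], Chapter 7) gives a universal $\kappa$ such that every symmetric convex body $T\subset\mathbb R^D$ has a centered ellipsoid $\mathcal E$ with
$$\max\{\mathsf N(T,t\mathcal E),\ \mathsf N(\mathcal E,tT)\}\le e^{\kappa D/t} \tag{A1}$$
for $t\ge1$. After increasing $\kappa$, this holds for all $t>0$, because $\mathsf N(T,tT)\le(3/t)^D$ for any symmetric convex body and $t\le1$.

In Appendices A and B, we translate the target so that $\varphi$ is minimal at $0$. Put $\psi=\varphi-\varphi(0)$ and $K=\{\psi\le D\}$. Then $K$ is a convex body containing $0$, and $\max p=p(0)\le e^D/|K|$.

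Call $X$ in the orbit *admissible* if $\langle\psi(x_i)\rangle\le D$. Only such configurations matter for $\Delta^\star$. Indeed, if $\langle\psi(x_i)\rangle=D/\lambda$ with $0<\lambda<1$, convexity shows that $\lambda X$ is admissible and
$$\Delta(\lambda X)-\Delta(X)\ge D(\log\lambda+1/\lambda-1)\ge0.$$
For admissible $X$, the positive integers $r_i=\lfloor\psi(x_i)/D\rfloor+1$ satisfy
$$x_i\in r_iK,\qquad \textstyle\sum_i r_i\le2N. \tag{A2}$$
Define $\Phi=\sup_{X\text{ admissible}}H(X)+\log p(0)$. Then $\Delta^\star\le\Phi$, and both quantities are invariant under linear changes of the target's coordinates.

**Lemma A1.** *With probability at least $1-\delta$,*
$$\Phi\le\frac32D\log\frac N{N-D}+CD+\frac{2\log(1/\delta)}{N-D}.$$

**Proof.** Let $T=K-K\supset K$, and choose coordinates in which its ellipsoid in (A1) is $\mathcal E=\sqrt D\,B$. The Rogers–Shephard inequality $|T|\le4^D|K|$ [16] and the bound $|T|\ge e^{-\kappa D}|\mathcal E|\ge e^{-\kappa D}$ give $\log p(0)\le CD$. It remains to bound $\det\Sigma$. Put $n=N-1$ and $k=n-D$.

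If $k=0$, take $t=2\kappa D$ in (A1). One translate then covers $T$, so $T\subset2\kappa D\mathcal E$ by symmetry. Since $\langle r_i^2\rangle\le4N$, we obtain $(\det\Sigma)^{1/D}\le\operatorname{tr}\Sigma/D\le CN^3$, as required.

Now let $k\ge1$ and $s=N/k$. There are at most $4^N$ sequences $(r_i)$ satisfying (A2). Each $r_iT$ is covered by at most $e^{\kappa Dr_i/s}$ translates of $s\mathcal E$. Hence there is a deterministic family of at most $4^Ne^{2\kappa Dk}\le C^{Dk}$ matrices $Y_0$ such that every admissible $X$, viewed as a $D\times N$ matrix, satisfies $\|X-Y_0\|_F^2\le NDs^2$ for one of them.

Let the columns of $J\in\mathbb R^{N\times n}$ be an orthonormal basis of $\mathbf 1^\perp$, and set
$$Y=\frac{Y_0J}{s\sqrt N},\qquad W=\frac{(X-Y_0)J}{s\sqrt N}.$$
Then $\|W\|_F^2\le D$ and $\Sigma=s^2(Y+W)(Y+W)^\top\preceq2s^2(I+YY^\top+WW^\top)$. Therefore
$$\det\Sigma\le(2s^2)^D\det(I+YY^\top)\det(I+WW^\top)\le(2s)^{2D}\det(I+YY^\top). \tag{A3}$$
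The kernel of $XJ=A\Xi J$ does not depend on $A$, and is a uniformly distributed $k$-dimensional subspace of $\mathbb R^n$. Let $Q$ be a uniformly chosen orthonormal basis of it. Since $(Y+W)Q=0$, we have $\|YQ\|_F^2\le D$.

Fix $Y$. A standard Gaussian $n\times k$ matrix can be written $G=QP$, with $P$ independent of $Q$ and $\mathbb E PP^\top=nI$. Jensen's inequality, conditionally on $Q$, gives
$$\det\!\big(I+\tfrac knYY^\top\big)^{-k/2}=\mathbb E e^{-\frac k{2n}\|YG\|_F^2}\ge\mathbb E e^{-\frac k2\|YQ\|_F^2}\ge e^{-kD/2}\,\mathbb P(\|YQ\|_F^2\le D).$$
The last probability is thus at most $(es)^{kD/2}\det(I+YY^\top)^{-k/2}$. By (A3) and a union bound,
$$\mathbb P\big(\det\Sigma\ge t^{2D}\text{ for some admissible }X\big)\le(Cs^{3/2}/t)^{kD}.$$
Take $t=Cs^{3/2}\delta^{-1/(kD)}$ and use $k\ge(N-D)/2$. □

## Appendix B. Proof of Theorem 1: Upper Bound

Since $N^2/(D(N-D))\ge\max\{4,N/(N-D)\}$, Lemma A1 proves the theorem for $N\le16D$. From now on, $\varepsilon=D/N<1/16$.

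### Appendix B.1. A Lipschitz Envelope

The identity $\int_K|K\cap(2x-K)|\,dx=2^{-D}|K|^2$ gives a point $z\in K$ such that the symmetric body $T_0=(K-z)\cap(z-K)$ has volume at least $2^{-D}|K|$. Choose linear coordinates in which its ellipsoid in (A1) is $B$. We have $\mathsf N(K,T_0)\le|K+T_0/2|/|T_0/2|\le6^D$, and so
$$\mathsf N(K,\varepsilon^3B)\le(C/\varepsilon^3)^D. \tag{A4}$$

**Lemma A2.** *Let $\lambda=\kappa D/\varepsilon^2$ and $\tilde p(x)=\sup_yp(y)e^{-\lambda|x-y|}$. Then $\int\tilde p\le e^{5\varepsilon D}$.*

**Proof.** If $y=x+\varepsilon v$ with $v\in T_0$, then
$$(1-\varepsilon)x+\varepsilon z=(1-\varepsilon)y+\varepsilon\big(z-(1-\varepsilon)v\big),$$
and $z-(1-\varepsilon)v\in K$. Convexity and $\psi\ge0$ give $p(y)\le e^{\varepsilon D}p((1-\varepsilon)x+\varepsilon z)$. Hence
$$\int\sup_{y\in x+\varepsilon T_0}p(y)\,dx\le e^{\varepsilon D}(1-\varepsilon)^{-D}\le e^{3\varepsilon D}.$$
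Put $p_t(x)=\sup_{|y-x|\le t}p(y)$. Covering $tB$ by translates of $\varepsilon T_0$ gives $\int p_t\le e^{3\varepsilon D+\kappa Dt/\varepsilon}$. Finally, $\tilde p\le\int_0^\infty\lambda e^{-\lambda t}p_t\,dt$, so $\int\tilde p\le e^{3\varepsilon D}/(1-\varepsilon)$. □

### Appendix B.2. Compression to $8D$ Particles

We use the theorem of Batson, Spielman and Srivastava ([11], Theorem 3.1) in the following form. For every $d$-dimensional subspace $V\subset\mathbb R^N$, there are weights $s_i\ge0$, at most $4d$ of them nonzero, such that
$$\textstyle\sum_i u_i^2\le\sum_i s_iu_i^2\le9\sum_i u_i^2\qquad\text{for all }u\in V.$$

Fix an admissible $X$, with $x_i=A\xi_i+b$. Let $V$ be spanned by $(\sqrt{r_i})_i$ and the vectors $(f(\xi_i)/\sqrt{r_i})_i$ for affine $f:\mathbb R^D\to\mathbb R$. Since $\dim V\le D+2\le2D$, the weights are supported on a set $S$ of size $8D$.

Suppose that an affine map $w:\mathbb R^D\to\mathbb R^D$ satisfies $|w(\xi_j)|\le\eta r_j$ for all $j\in S$. Then
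$$\sum_i\frac{|w(\xi_i)|^2}{r_i}\le\sum_{j\in S}s_j\frac{|w(\xi_j)|^2}{r_j}\le\eta^2\sum_{j\in S}s_jr_j\le9\eta^2\sum_ir_i.$$
Cauchy–Schwarz and (A2) give
$$\textstyle\sum_i|w(\xi_i)|\le6\eta N. \tag{A5}$$

For $j\in S$, choose a center $y_j$ of a fixed cover as in (A4), with $|x_j/r_j-y_j|\le\varepsilon^3$. Call $\ell=(S,(r_j,y_j)_{j\in S})$ the *label* of $X$. Since $N\le\varepsilon^{-D}$, the labels belong to a deterministic set of size at most
$$\big(2N^2(C/\varepsilon^3)^D\big)^{8D}\le\varepsilon^{-CD^2}.$$

### Appendix B.3. Likelihood Ratios

For each possible label $\ell$, consider the affine maps $\theta$ with $|\theta(\xi_j)/r_j-y_j|\le\varepsilon^3$ for all $j\in S$. This set is almost surely compact. Select in it a map $\theta_\ell(x)=A_\ell x+b_\ell$ that maximizes $|\det A_\ell|$, as a measurable function of $(\xi_j)_{j\in S}$ only. If the set is empty, take $\theta_\ell=0$. Define
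$$L_\ell=\prod_{j\in S}\frac1{\gamma(\xi_j)}\ \prod_{i\notin S}\frac{|\det A_\ell|\,\tilde p(\theta_\ell(\xi_i))}{\gamma(\xi_i)}.$$
Given $(\xi_j)_{j\in S}$, the factors of the second product are independent, with means at most $e^{5\varepsilon D}$ by Lemma A2. Since $\int\sqrt\gamma=(8\pi)^{D/4}$, Jensen's inequality gives $\mathbb E\sqrt{L_\ell}\le e^{CD^2}$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
$$\max_\ell\log L_\ell\le CD^2\log(1/\varepsilon)+2\log(2/\delta). \tag{A6}$$

Now let $X$ be admissible with label $\ell$. Then $|\det A|\le|\det A_\ell|$. Moreover, (A5) applies to $w(x)=Ax+b-\theta_\ell(x)$ with $\eta=2\varepsilon^3$. By the definition of $\tilde p$,
$$\sum_i\log p(x_i)\le8D\log p(0)+\sum_{i\notin S}\log\tilde p(\theta_\ell(\xi_i))+12\kappa D^2.$$
We also have $H(X)=\log|\det A|+H(\Xi)$ and $H(\Xi)\le-\langle\log\gamma(\xi_i)\rangle$. The last quantity is positive, so
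$$(N-8D)H(X)\le(N-8D)\log|\det A_\ell|-\sum_i\log\gamma(\xi_i).$$
Add these two inequalities and the remaining term $8D\,H(X)$. Taking the supremum over $X$ yields
$$N\Delta^\star\le8D\,\Phi+\max_\ell\log L_\ell+12\kappa D^2.$$
Lemma A1 at level $\delta/2$ and (A6) bound the right-hand side by $CD^2\log(N/D)+C\log(1/\delta)$. □

## Appendix C. Proof of Theorem 2: Worst-Case Targets

We use three targets, according to the size of $N$. Each is even in every coordinate, so the sign of $\det A$ can be changed without changing $\Delta$.

Let $E\subset\mathbf 1^\perp\subset\mathbb R^N$ be the row space of the centered matrix $\Xi$. Almost surely $\dim E=D$. Every basis $u^1,\dots,u^D$ of $E$ gives a centered configuration in the orbit, with $x_i=(u_i^1,\dots,u_i^D)$.

### Appendix C.1. $N$ Close to $D$

Suppose $q=N-D\le c_0N$, for a small universal $c_0$. Take
$$p(x)=\prod_j(\pi\cosh x_j)^{-1}\ge\prod_je^{-|x_j|}/\pi.$$
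Choose $\lfloor N/2q\rfloor$ disjoint blocks of $2q$ indices. Since $E$ has codimension $q$, each block supports $q$ orthogonal vectors of $E$. This gives at least $D/4$ sparse vectors.

Complete them to an orthogonal basis, scaled so that $\langle|u^j_i|\rangle=1$. By Cauchy–Schwarz, $\Sigma_{jj}\ge N/2q$ for the sparse vectors and $\Sigma_{jj}\ge1$ for the others. Thus
$$\Delta\ge\frac D8\log\frac N{2q}-D\ge cR(N,D).$$

### Appendix C.2. $N$ Proportional to $D$

Suppose $N-D>c_0N$ and $N\le C_0D$, where $C_0$ is fixed in Appendix C.3. Here $R(N,D)\le CD$. Let
$$w=\frac D{16N},\qquad h(t)=w^2e^{-t^2/2w^2},\qquad p(x)\propto\gamma(x)e^{\sum_jh(x_j)}.$$
This target is log-concave because $h''<1$. For a standard normal $g$, we have $\mathbb Ee^{h(g)}\le1+2\mathbb Eh(g)\le1+2w^3$.

Choose successively an orthogonal basis of $E$ such that $u^j$ vanishes at the first $D-j$ indices. This is possible because each step imposes $D-1$ linear constraints. Scale it so that $\Sigma=I$, which gives $H(X)+\langle\log\gamma(x_i)\rangle=0$. Since $h\ge0$,
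$$\Delta\ge\frac{D(D-1)}{2N}w^2-2Dw^3\ge\frac{D}{2048}\Big(\frac DN\Big)^3\ge cR(N,D).$$

### Appendix C.3. $N$ Much Larger than $D$

We first need an expansion of Gaussian exponential moments. The standard Gaussian identities and inequalities used in this subsection can be found in [17].

**Lemma A3.** *Let $f$ be smooth, with $\mathbb E_\gamma f=0$, $|\nabla f|\le L$ and $\|\nabla^2f\|_{\rm op}\le\Lambda$. For $a\ge0$,*
$$\big|\log\mathbb E_\gamma e^{af}-\tfrac12a^2\operatorname{Var}_\gamma f\big|\le a^3\Lambda L^2.$$

**Proof.** Let $P_t$ be the Ornstein–Uhlenbeck semigroup and put $\Gamma=\nabla f\cdot\int_0^\infty e^{-t}P_t\nabla f\,dt$. This function is $2\Lambda L$-Lipschitz. The Gaussian covariance identity gives $\mathbb E_\gamma\Gamma=\operatorname{Var}_\gamma f$ and
$$\frac d{da}\log\mathbb E_\gamma e^{af}=a\,\mathbb E_{\mu_a}\Gamma,\qquad\mu_a\propto e^{af}\gamma.$$
The transport and log-Sobolev inequalities give $W_1(\mu_a,\gamma)\le\sqrt{2\mathrm{KL}[\mu_a\|\gamma]}\le aL$. The derivative is therefore within $2a^2\Lambda L^2$ of $a\operatorname{Var}_\gamma f$. Integrating proves the claim. □

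Suppose $N>C_0D$, and set
$$\omega=(N/D)^{1/16},\qquad a^2=\frac{D\log\omega}{20N},\qquad\tau=a^2ND=\frac{D^2\log\omega}{20}.$$
Below, $o(1)$ refers to $\omega\to\infty$, uniformly in $D$, and $C_0$ is taken large enough. Define
$$h(x)=\sum_j\big(\cos\omega x_j-e^{-\omega^2/2}\big),\qquad\rho=\frac{e^{ah}}{\mathbb E_\gamma e^{ah}},\qquad p=\rho\gamma.$$
Then $\|\nabla^2\varphi-I\|_{\rm op}\le a\omega^2=o(1)$, so $p$ is log-concave.

Let $\bar\xi,\Sigma_0$ be the empirical mean and covariance of $\Xi$. Using only orthogonal maps gives
$$\Delta^\star\ge\frac FN-\mathrm{KL}[\mathcal N(\bar\xi,\Sigma_0)\|\gamma],\qquad F=\max_{U\in O(D)}\sum_i\log\rho(U\xi_i).$$
With probability $1-o(1)$, we have $\Sigma_0\succeq I/2$. The KL term is then at most $|\bar\xi|^2+\|\Sigma_0-I\|_F^2$, whose mean is at most $CD^2/N$. Hence the KL term is at most $CD^2/N$ with probability at least $0.95$. It remains to prove that
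$$\mathbb P(F\ge\tau/32)=1-o(1). \tag{A7}$$

**Correlations between rotations.** We have $\operatorname{Var}_\gamma h=(1/2+o(1))D$. Let $\nu(U)$ count the entries with $|U_{jk}|\ge1-1/\omega$, which necessarily lie in distinct rows. Using $\cosh y-1\le y^2e^{|y|}$ for the other entries,
$$\operatorname{Cov}_\gamma(h,h\circ U)=\sum_{j,k}e^{-\omega^2}\big(\cosh(\omega^2U_{jk})-1\big)\le\frac{\nu(U)}2+\omega^4e^{-\omega}D. \tag{A8}$$

Let $U$ be Haar distributed. Given at most $(D-1)/2$ of its rows, another row is uniform on the unit sphere of a subspace of dimension $d\ge(D+1)/2$. A given entry of that row exceeds $t$ in absolute value with probability at most $(1-t^2)^{(d-1)/2}$. This follows because $\mathrm{Beta}(\frac12,\frac{d-1}2)$ is stochastically smaller than $\mathrm{Beta}(1,\frac{d-1}2)$. A union bound over the positions of $\lceil l/2\rceil$ large entries gives, for $1\le l\le D$,
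$$\mathbb P(\nu\ge l)\le\big(D^2(2/\omega)^{D/8}\big)^{\lceil l/2\rceil}\le\omega^{-Dl/20}.$$
Consequently,
$$\int e^{Na^2\nu/2}\,dU=\int\omega^{D\nu/40}\,dU=1+o(1).$$

**Second moment.** Put $\mathcal Z=\int\prod_i\rho(U\xi_i)\,dU$. Apply Lemma A3 to $h$ and to $h+h\circ U$, where the errors are $a^3\omega^4D$ and $8a^3\omega^4D$. With (A8), this gives
$$\mathbb E\mathcal Z^2=\int\big(\mathbb E_\gamma[\rho\cdot(\rho\circ U)]\big)^NdU\le(1+o(1))\,e^{\tau(10a\omega^4+\omega^4e^{-\omega})}\le(1+o(1))\,e^{\tau/\omega^3}.$$
Let $\bar{\mathbb P}$ have density $\mathcal Z$ with respect to the law of $\Xi$. Under $\bar{\mathbb P}$, one draws $U$ and then draws the $U\xi_i$ independently from $p$. Markov's inequality and Lemma A3 yield
$$\bar{\mathbb P}(F<\tau/16)\le e^{\tau/32}\big(\mathbb E_\gamma\sqrt\rho\big)^N=e^{\tau/32-(1+o(1))\tau/16}=o(1).$$
By Cauchy–Schwarz,
$$\mathbb P(F\ge\tau/16)\ge\frac{\bar{\mathbb P}(F\ge\tau/16)^2}{\mathbb E\mathcal Z^2}\ge(1-o(1))\,e^{-\tau/\omega^3}.$$

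**Concentration.** If $\omega\ge D$, then $\tau/\omega^3=o(1)$ and (A7) follows. Suppose $\omega<D$. The function $F$ is $\omega\sqrt\tau$-Lipschitz in $\Xi$, and the Gaussian measures of two sets at distance $u$ have product at most $e^{-u^2/4}$. Therefore
$$\mathbb P(F\le\tau/32)\le2\exp\Big(\frac\tau{\omega^3}-\frac\tau{4096\,\omega^2}\Big)=o(1),$$
since $\tau/\omega^2\ge(\log\omega)/20$. This proves (A7) and the theorem. □

## Appendix D. Proof of Theorem 3: Overshoot Along the Flow

We show that the moments relax quickly, after which the antisymmetric part of $M$ keeps increasing $\Delta$.

Put $\sigma=\sqrt{D/N}$ and $a=\alpha\sigma$, so that $\sqrt D\sigma^2\le1$. The constants below do not depend on $\alpha\le1/e$. We choose $\alpha$ small and then $D_0$ large.

Write $x_i=A\xi_i+b$. With $\cos$ acting coordinatewise, Equation (2) becomes
$$\dot A=MA,\qquad\dot m=-m+a\langle\cos x_i\rangle,\qquad M=I-\Sigma+aG,\qquad G=\langle\cos(x_i)(x_i-m)^\top\rangle.$$
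For $\theta=(u,\beta)\in\mathbb R^D\times\mathbb R$, define the fluctuations
$$v(\theta)=\langle\cos(u\cdot\xi_i+\beta)(\xi_i-\bar\xi)\rangle+e^{-|u|^2/2}\sin(\beta)\,u,$$
$$z(\theta)=\langle\sin(u\cdot\xi_i+\beta)\rangle-e^{-|u|^2/2}\sin\beta.$$
Let $\theta_j$ be the $j$th row of $(A,b)$, initially $\theta_j^0=(e_j,0)$. Let $V$ have rows $v(\theta_j)$, with initial value $V_0$. Then
$$G=SAA^\top+VA^\top, \tag{A9}$$
where $S$ is diagonal and $|S_{jj}|\le|b_j|$. We measure displacement by $d=(\|A-I\|_F^2+|b|^2)^{1/2}$.

### Appendix D.1. Properties of the Initial Cloud

With probability tending to one as $D\to\infty$, the following three statements hold.

1. $|\bar\xi|\le2\sigma$, $\ \|\Sigma_0-I\|_{\rm op}\le C\sigma$, and $\|V_0\|_{\rm op}\le C\sigma$.
2. $\|V_0-V_0^\top\|_F\ge2c_1\sqrt D\sigma$, for a universal $c_1>0$.
3. Whenever $|\theta_j-\theta_j^0|\le5$ for all $j$,
$$\|V-V_0\|_F\le C\sigma(d+1),\qquad\Big|\sum_jz(\theta_j)\Big|\le C\sigma\sqrt D\,(d+1).$$

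The matrix bounds in statement 1 follow from the sub-Gaussian sample covariance bound ([18], Section 4.7), applied to $(\cos\xi,\xi)$. Indeed, $V_0$ is its empirical cross-covariance, whose population value is zero. The bound on $\bar\xi$ follows from $N|\bar\xi|^2\sim\chi^2_D$.

For statement 2, let $j\ne k$. Given the $j$th coordinates of all particles, $(V_0)_{jk}$ is a centered Gaussian with variance at most $1/N$. Its unconditional variance is $(N-1)\operatorname{Var}(\cos g)/N^2$. Flipping the sign of the $k$th coordinates shows that it is uncorrelated with $(V_0)_{kj}$. Entries with disjoint index pairs are independent. Thus $\|V_0-V_0^\top\|_F^2$ has mean at least $cD^2/N$ and variance at most $CD^3/N^2$, and Chebyshev's inequality applies.

For statement 3, we use the following consequence of Bernstein's inequality and chaining ([19], Theorem 3.5). Let $f_t$ be indexed by a subset of a centered ball of radius $r$ in $\mathbb R^k$, with $f_0=0$ and $\|f_t(\xi)-f_s(\xi)\|_{\psi_1}\le C|t-s|$. Then, with probability at least $1-e^{-k}$,
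$$\sup_t|\langle f_t(\xi_i)\rangle-\mathbb Ef_t|\le Cr\big(\sqrt{k/N}+k/N\big).$$
Apply this to $[\cos(u\cdot\xi+\beta)-\cos(e_j\cdot\xi)]\,(e\cdot\xi)$, with $|\theta-\theta_j^0|\le r$ and $|e|\le1$, indexed by $t=(\theta-\theta_j^0,re)$. Apply it also to $\sin(u\cdot\xi+\beta)-\sin(e_j\cdot\xi)$. The remaining term of $v$, which involves $\bar\xi$, is $C\sigma$-Lipschitz by statement 1. A union bound over $j$ and dyadic $r\in[1/D,8]$ gives
$$|v(\theta)-v(\theta_j^0)|+|z(\theta)-z(\theta_j^0)|\le C\sigma\big(|\theta-\theta_j^0|+1/D\big).$$
Finally, $\sum_jz(\theta_j^0)$ is centered with variance at most $\sigma^2$, so its absolute value is at most $\sqrt D\sigma$ with probability at least $1-1/D$. Statement 3 follows.

### Appendix D.2. Relaxation of the Moments

We work on the event above. The equation for $m$ gives $|m_j(t)|\le e^{-t}|\bar\xi_j|+a$.

As long as $\|\Sigma-I\|_{\rm op}\le1/2$, the identities $\Sigma=A\Sigma_0A^\top$ and $b=m-A\bar\xi$ give
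$$\|A\|_{\rm op}\le2,\qquad\max_j|b_j|\le C\sigma,\qquad|b|\le6\sigma+a\sqrt D.$$
Statement 3 therefore applies, and (A9) gives $\|G\|_F\le C\sqrt D\sigma$. In particular, $a\|G\|_F\le C\alpha$. The covariance obeys
$$\dot\Sigma=-2\Sigma(\Sigma-I)+a(G\Sigma+\Sigma G^\top).$$
For small $\alpha$, this velocity points strictly inwards along any eigenvector with eigenvalue $1/2$ or $3/2$. Hence the preceding bounds hold for all time. Taking the Frobenius inner product with $\Sigma-I$ and integrating gives
$$\|\Sigma-I\|_F\le C\sqrt D\sigma\,(e^{-t}+a). \tag{A10}$$
Consequently, $\|M\|_F$ and $\|AA^\top-I\|_F$ are at most $C\sqrt D\sigma$ at all times.

Let $t_1=\log(1/\alpha)$. Then $d(t_1)\le Ct_1\sqrt D\sigma=o(\sqrt D)$ as $D\to\infty$. For our target,
$$\Delta=-\mathrm{KL}[\mathcal N(m,\Sigma)\|\gamma]+a\sum_j\langle\sin x_{ij}\rangle-D\log\mathbb Ee^{a\sin g}. \tag{A11}$$
At time $t_1$, the KL term is at most $C\alpha^2D\sigma^2$, by (A10) and the bound on $m$. Hoeffding's lemma gives $0\le D\log\mathbb Ee^{a\sin g}\le Da^2/2$. The middle term is at least $-a\sqrt D|b|-Ca\sigma\sqrt D(d+1)$. For large $D$, we conclude that
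$$\Delta(X^{t_1})\ge-C\alpha^2D\sigma^2. \tag{A12}$$

### Appendix D.3. Rotation of the Cloud

Rewrite (A9) as
$$G=S+V_0+S(AA^\top-I)+(V-V_0)A^\top+V_0(A-I)^\top.$$
Since $S$ is symmetric, statements 1–3 give
$$\|G-G^\top\|_F\ge2c_1\sqrt D\sigma-C\sigma\big(d+1+\sqrt D\sigma\big).$$
We also have $M-M^\top=a(G-G^\top)$. Hence there is a universal $r_0>0$ such that, for large $D$,
$$\|M\|_F\ge\tfrac12c_1a\sqrt D\sigma\qquad\text{whenever }d\le r_0\sqrt D.$$

Equation (A11) shows that $\Delta\le aD$. By (3), the trajectory must therefore reach $d=r_0\sqrt D$ at a first time $t_2>t_1$. Since $|b|$ and $d(t_1)$ are $o(\sqrt D)$, we have $\|A(t_2)-A(t_1)\|_F\ge r_0\sqrt D/2$. Together with $\|\dot A\|_F\le2\|M\|_F$, this gives $\int_{t_1}^{t_2}\|M\|_F\,dt\ge r_0\sqrt D/4$. By (3) and (A12),
$$\Delta(X^{t_2})\ge\Big(\frac{c_1r_0}8\,\alpha-C\alpha^2\Big)D\sigma^2\ge c\,\frac{D^2}N$$
for a small universal $\alpha$. Since $\Delta$ is nondecreasing along the flow, the theorem follows. □
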